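# CONVEX ORDERING OF MCMC ESTIMATORS FOR DISCRETE AND CONTINUOUS TIME MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract:* For reversible Markov chains, the covariance ordering is known to be equivalent to the ordering of all asymptotic variances. When the dominated chain is aperiodic and has a spectral gap, we show that it is equivalent to a much stronger property. For every bounded vector valued function and every $c>1$, once a stationary run is long enough, the error of the dominating chain is smaller than $c$ times the error of the other for all convex losses at once. This conclusion also holds for a non-reversible dominating chain, and in continuous time with unbounded generators. In discrete time on a finite state space, under strict dominance and a support condition, one can take $c=1$. Examples show that the gap, the boundedness and the factor $c$ cannot be dropped in general.

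*Key words and phrases:* Convex order, covariance ordering, efficiency ordering, large deviations, MCMC, Peskun ordering.

## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates $\mu=\int f\,d\pi$ by the average $\hat\mu_n^P=n^{-1}\sum_{i=1}^nf(X_i)$ along a chain whose kernel $P$ leaves $\pi$ invariant. Competing kernels are usually ranked by the asymptotic variance $v(f,P)$. Mira and Leisen (2009, Theorem 6), following Mira and Geyer (1999), proved that reversible irreducible kernels satisfy $v(f,P)\le v(f,Q)$ for all $f$ exactly when $Q-P$ is a positive operator (covariance ordering). Their Theorem 11 is a continuous time version for bounded jump rates.

Variance, however, is the risk for a single loss. A user may care about absolute error, about the largest error among several coordinates, or only about errors far outside the range of the Central Limit Theorem (CLT). Is there a run length beyond which the better chain is better for all such losses? The natural formulation uses the convex order, which compares the risks for every convex loss.

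Later work has given new proofs and applications of the variance equivalence (Neal and Rosenthal (2025), Salmon and Rosenthal (2026)). It has also carried the variance comparison to certain non-reversible chains (Huang and Mao (2020), Andrieu and Livingstone (2021)), and has ordered large deviation rate functions (Rey-Bellet and Spiliopoulos (2016)). These results compare limiting constants, and do not give one run length valid for all losses. Convex comparisons of sums along Markov chains are known under stochastic monotonicity (Bäuerle and Rolski (1998), Hu and Pan (2000)), which we do not assume. In Andrieu and Vihola (2016) the convex order is a hypothesis on auxiliary weights. For independent summands, the idea that inequalities between generating functions yield a stochastic order in large samples appears in Aubrun and Nechita (2009), Fritz (2020), and Mu, Pomatto, Strack and Tamuz (2021). To our knowledge, no convex ordering of the estimators has been derived from the Peskun or covariance ordering alone.

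In Section 2 we take $Q$ reversible and aperiodic with a spectral gap, $f$ bounded with values in $\mathbb R^d$, and both chains stationary. We prove that the covariance ordering makes $\hat\mu_n^P-\mu$ smaller than $c(\hat\mu_n^Q-\mu)$ in the convex order, for any $c>1$ and all large $n$. The threshold on $n$ is not explicit, but it depends neither on the loss nor on $P$. For reversible $P$ the converse holds too. The variance equivalence needs neither a gap nor boundedness, but we show by examples that the stronger conclusion can fail without either. On finite spaces we remove the factor $c$, assuming strict dominance and that every move of $P$ is possible for $Q$. It follows, for instance, that a long Metropolis run is a Rao-Blackwellization of a Barker run of the same length. Section 3 treats continuous time.

## 2. Ordering Discrete Time Markov Chains

All kernels act on a measurable space $E$ and have stationary distribution $\pi$, and all chains start from $\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, $L_0^2(\pi)$ for the functions with zero mean, and $|\cdot|$ for the Euclidean norm.

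### 2.1. Covariance and efficiency orderings

If $P$ is reversible and $g\in L_0^2(\pi)$ has spectral measure $e_g$, then (Kipnis and Varadhan (1986))
$$v(g,P)=\lim_n\frac1n\operatorname{Var}\sum_{i=1}^ng(X_i)=\int\frac{1+\lambda}{1-\lambda}\,e_g(d\lambda)\in[0,\infty].\tag{2.1}$$
We denote by $\lambda_{\max,P}$ the supremum of the spectrum of $P$ on $L_0^2(\pi)$.

**Definition 1.** We write $P\succeq_CQ$ if $\langle g,Pg\rangle\le\langle g,Qg\rangle$ for all $g\in L_0^2(\pi)$, or equivalently for all $g\in L^2(\pi)$. For reversible kernels, we write $P\succeq_EQ$ if $v(g,P)\le v(g,Q)$ for all $g\in L_0^2(\pi)$.

For reversible kernels, the off-diagonal ordering of Peskun (1973) and Tierney (1998) implies $\succeq_C$. The result that we strengthen is the following.

**Theorem 1** (Mira and Leisen (2009))**.** *For reversible irreducible $P$ and $Q$, the relations $P\succeq_CQ$ and $P\succeq_EQ$ are equivalent.*

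### 2.2. Convex efficiency ordering

For bounded random vectors in $\mathbb R^d$, $U\le_{cx}W$ means that $\mathbb E\phi(U)\le\mathbb E\phi(W)$ for every convex $\phi:\mathbb R^d\to\mathbb R$. By Strassen (1965), this holds if and only if there is a coupling with $\mathbb E(W\mid U)=U$.

**Definition 2.** $P$ dominates $Q$ in the convex efficiency ordering, $P\succeq_XQ$, if for every $d$, every bounded measurable $f:E\to\mathbb R^d$ and every $c>1$, there is $n_0$ such that
$$\hat\mu_n^P-\mu\ \le_{cx}\ c\,(\hat\mu_n^Q-\mu)\qquad\text{for all }n\ge n_0.\tag{2.2}$$

**Theorem 2.** *Let $Q$ be reversible, with $\lambda_{\max,Q}<1$ and without the eigenvalue $-1$.*

(a) *For every bounded $f:E\to\mathbb R^d$ and $c>1$, there is $n_0=n_0(Q,f,c)$ such that (2.2) holds for every kernel $P\succeq_CQ$, reversible or not.*

(b) *If $P$ is reversible, then $P\succeq_CQ$, $P\succeq_EQ$ and $P\succeq_XQ$ are equivalent.*

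The assumptions on $Q$ hold for every geometrically ergodic reversible chain (Roberts and Rosenthal (1997)). The loss in (2.2) may vary with $n$. For example, a single $n_0$ gives the comparison of $L^p$ errors with factor $c$ for all $1\le p\le\infty$ and all norms on $\mathbb R^d$.

The proof needs three lemmas. The first is a general criterion for the convex order. It controls all convex functions at once through the half-space depth of Tukey (1975).

**Lemma 1.** *Let $t_j\to\infty$, let $U_j,W_j$ be bounded random vectors in $\mathbb R^d$ with zero mean, and put $D_j(x)=\inf_{|u|=1}\Pr(u\cdot W_j\ge u\cdot x)$. Let $\Sigma_0,\Sigma_1$ be covariance matrices with $\Sigma_1-\Sigma_0$ positive definite. Assume the following.*

(i) *$U_j/\sqrt{t_j}$ converges in law to a centered, possibly degenerate, Gaussian vector.*

(ii) *There is a function $\epsilon(\theta)$, tending to $0$ as $\theta\to0$, such that for all $j$ and all $\theta$ near $0$,*
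$$\log\mathbb Ee^{\theta\cdot U_j}-\tfrac12t_j\theta^T\Sigma_0\theta\le\epsilon(\theta)(1+t_j|\theta|^2),$$
$$\big|\log\mathbb Ee^{\theta\cdot W_j}-\tfrac12t_j\theta^T\Sigma_1\theta\big|\le\epsilon(\theta)(1+t_j|\theta|^2).$$

(iii) *For every $\delta>0$, $\mathbb E[D_j(U_j)^{-1};\,|U_j|>\delta t_j]\to0$.*

*Then $U_j\le_{cx}W_j$ for all large $j$.*

**Proof.** After a linear change of variables, $\Sigma_1=I$ and $\Sigma_0\le\sigma^2I$ with $0<\sigma<1$. Put $\xi_j=U_j/\sqrt{t_j}$. Taking $\theta=z/\sqrt{t_j}$ in (ii) shows that $W_j/\sqrt{t_j}$ converges in law to a standard normal vector $Z$. By Fatou's lemma, it also shows that the limit $\xi$ of $\xi_j$ has covariance at most $\sigma^2I$. We first prove
$$\lim_{K\to\infty}\limsup_j\mathbb E[D_j(U_j)^{-1};\,|\xi_j|>K]=0.\tag{2.3}$$

Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<1$. By (ii) and Chernoff's bound, there is $\delta_1>0$ such that $\Pr(u\cdot\xi_j\ge r)\le e^{1-r^2/(2\sigma_1^2)}$ for unit vectors $u$ and $0\le r\le\delta_1\sqrt{t_j}$. Choose finitely many unit vectors such that $\max_uu\cdot x\ge(\sigma_1/\sigma_2)|x|$ for all $x$. A union bound gives
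$$\Pr(|\xi_j|\ge r)\le Ce^{-r^2/(2\sigma_2^2)},\qquad0\le r\le\delta_1\sqrt{t_j}.\tag{2.4}$$

Next, there are $K_0$ and $\delta\in(0,\delta_1)$ such that, for all $j$ and all unit vectors $u$,
$$\Pr(u\cdot W_j\ge r\sqrt{t_j})\ge e^{-r^2/(2\sigma_3^2)},\qquad K_0\le r\le\delta\sqrt{t_j}.\tag{2.5}$$
Otherwise (2.5) fails along a subsequence, at some $u_j$ and $r_j$ with $r_j\to\infty$ and $r_j/\sqrt{t_j}\to0$. For $Y_j=u_j\cdot W_j/(r_j\sqrt{t_j})$, (ii) gives $r_j^{-2}\log\mathbb Ee^{r_j^2sY_j}\to s^2/2$ for every real $s$. The Gärtner-Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)) then gives $\liminf r_j^{-2}\log\Pr(Y_j>1)\ge-1/2$, a contradiction.

Since $u\cdot x\le|x|$, (2.4) and (2.5) imply, for integers $K\ge K_0$,
$$\mathbb E[D_j(U_j)^{-1};\,K<|\xi_j|\le\delta\sqrt{t_j}]\le C\sum_{k\ge K}\exp\Big\{\frac{(k+1)^2}{2\sigma_3^2}-\frac{k^2}{2\sigma_2^2}\Big\}.$$
The series converges, so (2.3) follows from (iii).

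Now suppose that, along a subsequence, there are convex $\phi_j$ with $\mathbb E\phi_j(U_j)>\mathbb E\phi_j(W_j)$. Subtracting a supporting affine function at $0$ and rescaling, we may assume
$$\phi_j\ge0,\qquad\phi_j(0)=0,\qquad\mathbb E\phi_j(W_j)<\mathbb E\phi_j(U_j)=1.$$
For every $x$, convexity gives $\phi_j\ge\phi_j(x)$ on a closed half-space with $x$ on its boundary. Hence
$$\phi_j(x)\le D_j(x)^{-1}.\tag{2.6}$$

Let $\psi_j(z)=\phi_j(\sqrt{t_j}z)$. The CLT for $W_j$ gives $\liminf_j\inf_{|z|\le K}D_j(\sqrt{t_j}z)\ge\Pr(Z_1\ge K)>0$, so the $\psi_j$ are uniformly bounded on bounded sets. A subsequence therefore converges locally uniformly to a convex $\psi\ge0$ with $\psi(0)=0$ (Rockafellar (1970, Theorem 10.9)).

By (2.3) and (2.6), $\mathbb E\psi(\xi)=\lim\mathbb E\psi_j(\xi_j)=1$. By Fatou's lemma, $\mathbb E\psi(Z)\le1$. But $\sigma Z$ has the law of $\xi$ plus an independent centered Gaussian vector. Thus
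$$1=\mathbb E\psi(\xi)\le\mathbb E\psi(\sigma Z)\le\sigma\,\mathbb E\psi(Z)\le\sigma,$$
which is impossible. $\square$

From now on $\pi(f)=0$, $|f|\le B$, and $S_n^P=n\hat\mu_n^P$. For a reversible $Q$ with $\lambda_{\max,Q}<1$, define $\Sigma$ by $\theta^T\Sigma\theta=v(\theta\cdot f,Q)$. Call $\omega_i=(X_{i-1},X_i)$ the $i$th segment of the $Q$ chain, and let $F(\omega_1)=\{f(X_0)+f(X_1)\}/2$. Put
$$M_\theta g(x)=\mathbb E_x[e^{\theta\cdot F(\omega_1)}g(X_1)],\qquad\Lambda(\theta)=\log\|M_\theta\|,\qquad\Lambda^*(y)=\sup_\theta\{\theta\cdot y-\Lambda(\theta)\}.$$
The operator $M_\theta$ is self-adjoint and preserves positivity. Its norm is thus the supremum of $\langle g,M_\theta g\rangle/\|g\|^2$ over functions $g$ lying between two positive constants.

The next lemma is of a classical type, and part (b) uses the change of measure of Donsker and Varadhan (1975). We give the proof because no regularity of the kernel is assumed.

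**Lemma 2.** *Let $Q$ be reversible with $\lambda_{\max,Q}<1$.*

(a) *$\Lambda$ is nonnegative, convex, and smooth near $0$. As $\theta\to0$, $\Lambda(\theta)=\theta^T\Sigma\theta/2+O(|\theta|^3)$ and, uniformly in $n$, $\log\mathbb Ee^{\theta\cdot S_n^Q}=n\Lambda(\theta)+O(|\theta|)$.*

(b) *For every open set $O$, $\liminf_nn^{-1}\log\Pr(S_n^Q/n\in O)\ge-\inf_O\Lambda^*$.*

**Proof.** Let $T_n=\sum_{i\le n}F(\omega_i)$. Then $|T_n-S_n^Q|\le B$ and
$$1\le\mathbb Ee^{\theta\cdot T_n}=\langle1,M_\theta^n1\rangle\le e^{n\Lambda(\theta)}.$$
So $\Lambda\ge0=\Lambda(0)$. The family $M_\theta$ is analytic in operator norm, and $1$ is a simple isolated eigenvalue of $M_0$. For small $\theta$, therefore, $e^{\Lambda(\theta)}$ is a simple eigenvalue depending smoothly on $\theta$, with a unit eigenvector $g_\theta$ such that $\|g_\theta-1\|=O(|\theta|)$ (Kato (1995, Chapter VII)). Projecting $1$ on $g_\theta$ gives
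$$\langle1,M_\theta^n1\rangle\ge(2\langle1,g_\theta\rangle^2-1)e^{n\Lambda(\theta)},$$
which proves the uniform estimate. The gradient of $\Lambda$ vanishes at $0$. If $H$ is the Hessian there, then $\mathbb Ee^{z\cdot S_n^Q/\sqrt n}\to e^{z^THz/2}$ for all $z$. Second moments then converge, so $H=\Sigma$.

It remains to prove convexity and (b). Let $\mathcal H$ be the set of functions $h$ of a segment that lie between two positive constants, have $\mathbb Eh=1$, and give $X_0$ and $X_1$ the same law under $h\,d\Pr$. That law has density $k(x)=\mathbb E_xh$ with respect to $\pi$. Put
$$m(h)=\mathbb E(hF),\qquad J(h)=\mathbb E[h\log\{h/k(X_0)\}]\ge0.$$
The set $\mathcal H$ is convex, $m$ is affine, and $J$ is convex by the joint convexity of $a\log(a/b)$.

Under the law with density $L_n=k(X_0)\prod_{i\le n}\{h(\omega_i)/k(X_{i-1})\}$, the segments form a stationary Markov chain. It is ergodic, because its transitions are equivalent to the original ones and $Q$ has no nontrivial invariant set. Under this law $T_n/n\to m(h)$ and $n^{-1}\log L_n\to J(h)$. Changing measure, we get
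$$\liminf_nn^{-1}\log\Pr(S_n^Q/n\in O)\ge-J(h)\qquad\text{if }m(h)\in O.\tag{2.7}$$
Jensen's inequality under the same law gives $n\Lambda(\theta)\ge n\{\theta\cdot m(h)-J(h)\}-\pi(k\log k)$ for all $n$.

Conversely, let $g$ lie between two positive constants, and take $h=g(X_0)e^{\theta\cdot F}g(X_1)/\langle g,M_\theta g\rangle$. By self-adjointness $h\in\mathcal H$, with $k=gM_\theta g/\langle g,M_\theta g\rangle$. Jensen's inequality now gives
$$\theta\cdot m(h)-J(h)=-\pi\Big(k\log\frac g{M_\theta g}\Big)\ge\log\frac{\langle g,M_\theta g\rangle}{\|g\|^2}.$$
Hence $\Lambda(\theta)=\sup_h\{\theta\cdot m(h)-J(h)\}$, and $\Lambda$ is convex. By conjugate duality (Rockafellar (1970, Theorem 12.2)), $\Lambda^*$ is the lower semicontinuous hull of the convex function $y\mapsto\inf\{J(h):m(h)=y\}$. Whenever $\Lambda^*(y)<\infty$, there are thus $h_l\in\mathcal H$ with
$$m(h_l)\to y,\qquad J(h_l)\to\Lambda^*(y).\tag{2.8}$$
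Together with (2.7), this proves (b). $\square$

Part (a) of the next lemma adapts the operator norm argument of León and Perron (2004).

**Lemma 3.** *Let $Q$ be reversible with $\lambda_{\max,Q}<1$.*

(a) *If $P\succeq_CQ$, then $\mathbb Ee^{\theta\cdot S_n^P}\le e^{n\Lambda(\theta)+B|\theta|}$ for all $n$ and $\theta$.*

(b) *If $P_j\succeq_CQ$ and $n_j\to\infty$, then a subsequence of $S_{n_j}^{P_j}/\sqrt{n_j}$ converges in law to a centered Gaussian vector.*

**Proof.** (a) Let $a=e^{\theta\cdot f/2}$ and $Ag=aP(ag)$, so that $\mathbb Ee^{\theta\cdot S_n^P}=\langle a,A^{n-1}a\rangle$. For complex valued $g$,
$$|\langle g,Ag\rangle|\le\langle a|g|,P(a|g|)\rangle\le\langle a|g|,Q(a|g|)\rangle\le e^{\Lambda(\theta)}\|g\|^2.$$
Berger's power inequality states that the numerical radius $w(A)=\sup_{\|g\|=1}|\langle g,Ag\rangle|$ satisfies $w(A^m)\le w(A)^m$ (Pearcy (1966)). Since $\|a\|^2\le e^{B|\theta|}$ and $\Lambda\ge0$, the claim follows.

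(b) Choose $\gamma\in(0,1]$ with $\lambda_{\max,Q}\le1-\gamma$. All constants below are uniform over $P\succeq_CQ$. For $\bar P=(I+P)/2$ and $g\in L_0^2(\pi)$, expanding the square gives $\|\bar Pg\|^2\le(1-\gamma/2)\|g\|^2$. So $u=\frac12\sum_{m\ge0}\bar P^mg$ solves $(I-P)u=g$, with $\|u\|\le C\|g\|$. In terms of the martingale differences $\Delta_i=u(X_i)-Pu(X_{i-1})$,
$$\sum_{i=1}^ng(X_i)=\sum_{i=1}^n\Delta_i+Pu(X_0)-Pu(X_n).$$
In particular,
$$\operatorname{Var}\sum_{i=1}^ng(X_i)\le Cn\|g\|^2.\tag{2.9}$$

When $g$ is a component of $f$, we have $\pi(|\bar P^mg|^4)\le B^2\|\bar P^mg\|^2$, so $u$ is bounded in $L^4(\pi)$. The vector of martingale differences for $f$ therefore has bounded fourth moments, which gives the Lindeberg condition. Its conditional covariance has the form $\Gamma(X_{i-1})$, with entries bounded in $L^2(\pi)$. By (2.9), $n^{-1}\sum_{i\le n}\Gamma(X_{i-1})-\pi(\Gamma)\to0$ in mean square, uniformly in $P$. Along a subsequence on which $\pi(\Gamma)$ converges, the CLT for martingale arrays (Hall and Heyde (1980, Section 3.2)) applies. $\square$

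**Proof of Theorem 2.** (a) Restrict $f$ to the smallest linear subspace that contains it almost surely; if this is $\{0\}$, there is nothing to prove. Since $-1$ is not an eigenvalue, (2.1) shows that $\Sigma$ is then positive definite.

If (a) fails, there are $n_j\to\infty$ and $P_j\succeq_CQ$ such that $U_j=S_{n_j}^{P_j}$ is not below $W_j=cS_{n_j}^Q$ in the convex order. Along a subsequence, Lemmas 2 and 3 give conditions (i) and (ii) of Lemma 1, with $t_j=n_j$, $\Sigma_0=\Sigma$ and $\Sigma_1=c^2\Sigma$. We reach a contradiction by verifying (iii).

Let $\mathcal K$ be the closure of $\{\Lambda^*<\infty\}$. It is convex, and compact by (2.8). It has $0$ in its interior, because $\nabla\Lambda$ maps a neighborhood of $0$ onto a neighborhood of $0$ and $\Lambda^*(\nabla\Lambda(\theta))<\infty$. By Lemma 2(a), $\Lambda^*(0)=0$ and $\Lambda^*(y)>0$ for $y\ne0$. Moreover,
$$\Lambda(\theta)=\sup_y\{\theta\cdot y-\Lambda^*(y)\}\le\max_{y\in\mathcal K}\theta\cdot y.$$
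Letting $\theta$ tend to infinity along rays in Lemma 3(a), we see that $U_j/n_j$ lies within distance $B/n_j$ of $\mathcal K$, almost surely.

Fix $y\in\mathcal K\setminus\{0\}$. The point $y/c$ is interior to $\mathcal K$, so $\Lambda^*$ is finite and continuous near it. By convexity $\Lambda^*(y/c)\le\Lambda^*(y)/c$, and we can choose
$$\Lambda^*(y/c)<\alpha<\beta<\Lambda^*(y).$$
Take $\theta$ with $\theta\cdot y-\Lambda(\theta)>\beta$. Take $r>0$ so small that this inequality persists on the open ball $O_y$ with center $y$ and radius $r$, and that $\Lambda^*<\alpha$ within distance $4r$ of $y/c$. Lemma 3(a) gives
$$\Pr(U_j/n_j\in O_y)\le e^{B|\theta|-\beta n_j}.$$

Choose finitely many unit vectors $u_l$ such that $\max_lu\cdot u_l\ge1/2$ for every unit vector $u$. Let $O'_l$ be the open ball with center $y/c+4ru_l$ and radius $r$. If $x/n_j\in O_y$ and $u\cdot u_l\ge1/2$, every $z\in O_l'$ satisfies
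$$u\cdot z\ge u\cdot y/c+r\ge u\cdot x/(cn_j).$$
By Lemma 2(b), for large $j$ and all such $x$,
$$D_j(x)\ge\min_l\Pr(S_{n_j}^Q/n_j\in O_l')\ge e^{-\alpha n_j}.$$
Consequently $\mathbb E[D_j(U_j)^{-1};\,U_j/n_j\in O_y]\to0$.

Finitely many balls $O_y$ cover the compact set $\{y\in\mathcal K:|y|\ge\delta/2\}$. For large $j$ they also cover its closed $B/n_j$-neighborhood, which contains $U_j/n_j$ whenever $|U_j|>\delta n_j$. This proves (iii).

(b) If $P\succeq_CQ$, then $P\succeq_XQ$ by (a). Also $(I-P)^{-1}\le(I-Q)^{-1}$ on $L_0^2(\pi)$, so $P\succeq_EQ$ by (2.1).

Conversely, each of $P\succeq_EQ$ and $P\succeq_XQ$ implies $v(g,P)\le v(g,Q)$ for bounded $g\in L_0^2(\pi)$. For the latter, take the squared loss, and let $n\to\infty$ and then $c\downarrow1$. For such $g$ and any $u\in L_0^2(\pi)$, the spectral theorem gives
$$2\langle g,u\rangle-\langle u,(I-P)u\rangle\le\tfrac12\{v(g,P)+\|g\|^2\}\le\langle g,(I-Q)^{-1}g\rangle.$$
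The outer terms are continuous in $g$, so we may take $g=(I-Q)u$. The result is $\langle u,Pu\rangle\le\langle u,Qu\rangle$. $\square$

We close this subsection with two examples showing that the restrictions in Theorem 2 are needed. In both, a state $(k,s)$ consists of a level $k\ge1$ and a sign $s=\pm1$, with $\pi(k,s)=p_k/2>0$. We fix $0<a<1$, set $f_k(l,s)=s1\{l=k\}$, and write $Y_k=\sum_{i\le n}f_k(X_i)$.

**The factor, the run length and boundedness.** Let $P$ be independent sampling. Let $Q$ draw from $\pi$ with probability $a$, and otherwise keep the level and draw a fresh sign. Then $Q-P$ is $1-a$ times an orthogonal projection, so $P\succeq_CQ$ and Theorem 2 applies. Under both chains the signs are independent and symmetric given the levels, so $\mathbb EY_k^2=np_k$.

For $n\ge2$ the two laws of $Y_1$ differ, as $\Pr(Y_1=n)$ shows. By Strassen's coupling, distinct laws with equal variances are not comparable in the convex order. So (2.2) can fail with $c=1$ for every $n\ge2$.

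Under $Q$, level $k$ is visited with probability at most $p_k(1+an)$. Under $P$, it is visited exactly once with probability $np_k(1-p_k)^{n-1}$. Using the Cauchy-Schwarz inequality for $Q$, we get
$$\mathbb E_Q|Y_k|\le np_k(a+1/n)^{1/2},\qquad\mathbb E_P|Y_k|\ge np_k(1-p_k)^{n-1}.$$
If $c^2(a+1/n)<1$, the order fails at $n$ for $f_k$ with $k$ large. So $n_0$ must depend on $f$.

Now let $b_k=k!$, $p_k\propto e^{-b_k^2}$ and $f=\sum b_kf_k$. This unbounded function has all exponential moments. Fix $n$ and let $k\to\infty$. Averaging over the signs at the other levels by Jensen's inequality, we obtain
$$\mathbb E(S_n^P-b_k/2)_+\ge\mathbb E_P(b_kY_k-b_k/2)_+\ge\{1/4-o(1)\}np_kb_k.$$
On the other hand, once $cnb_{k-1}\le b_k/2$,
$$\mathbb E(cS_n^Q-b_k/2)_+\le c\sum_{l\ge k}b_l\mathbb E_Q|Y_l|\le\{c(a+1/n)^{1/2}+o(1)\}np_kb_k.$$
Given any $c$, the order therefore fails for all large $n$ if $16c^2a<1$.

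**The spectral gap.** Let $b_1=4$, $b_{k+1}=b_k^{10}$ and $p_k\propto b_k^{-2}$. Put $z=\sum p_k/b_k$ and $\nu(k,s)=p_k/(2zb_k)$. At level $k$, each chain makes an update with probability $1/b_k$, and otherwise stays put. An update of $P$ draws from $\nu$. An update of $Q$ draws from $\nu$ with probability $a$, and otherwise draws a fresh sign.

Both chains are reversible, irreducible and aperiodic. Also $\langle g,(I-P)g\rangle=z\operatorname{Var}_\nu g\ge\langle g,(I-Q)g\rangle$, so $P\succeq_CQ$. Since $Pf_k=Qf_k=(1-1/b_k)f_k$, we have $\mathbb EY_k^2\le2np_kb_k$, and the bounded function $f(k,s)=s$ has finite asymptotic variance. Call the stretch from one update to the next a run. Given the update times and the levels, the signs of the runs are independent and symmetric.

Put $b=b_k$, $p=p_k$ and $n=b^{3/2}$, and let $k\to\infty$. Then $np$ is of order $b^{-1/2}$. Under $P$, for $1\le i\le n-2b$, let $A_i$ be the event that a run at level $k$ starts at time $i$ and has length at least $2b$. Then $\Pr(A_i)\ge p/(16b)$, and $\Pr(A_i\cap A_l)\le\Pr(A_i)p/(zb)$ for $l>i$. Bonferroni's inequality, followed by Jensen's inequality over the signs of the other runs, gives
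$$\mathbb E(S_n^P-b)_+\ge(b/2)\Pr(\cup_iA_i)\ge\{1/32-o(1)\}np.$$

Under $Q$, the levels above $k$ contribute $o(np)$ in $L^1$. Level $k$ is visited with probability at most $p(1+an/b)$, so $\mathbb E|Y_k|\le np(2a+2b/n)^{1/2}$. Let $Y=\sum_{l<k}Y_l$. Let $H_i$ be the length of the run through time $i$ if its level is below $k$, and $0$ otherwise. It is dominated by a sum of two geometric variables with mean $b_{k-1}$. Khintchine's inequality thus gives
$$\mathbb EY^8\le C\,\mathbb E\Big(\sum_{i\le n}H_i\Big)^4\le C'n^4b_{k-1}^4.$$
Hence $\mathbb E(cY-b)_+\le c^8b^{-7}\mathbb EY^8=O(b^{-3/5})=o(np)$. Altogether, $\mathbb E(cS_n^Q-b)_+\le\{c\sqrt{2a}+o(1)\}np$. Given any $c$, the order fails for infinitely many $n$ if $c\sqrt{2a}<1/32$.

### 2.3. Exact convex ordering on finite state spaces

Let $E$ be finite, with at least two states, and let $\hat\pi_n^P=n^{-1}\sum_{i\le n}\delta_{X_i}$ be the empirical distribution.

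**Theorem 3.** *Let $Q$ be reversible and irreducible, and let $P$ be a kernel, reversible or not, such that*

1. *$\langle g,Pg\rangle<\langle g,Qg\rangle$ for every nonzero $g\in L_0^2(\pi)$;*
2. *$Q(x,y)>0$ whenever $P(x,y)>0$.*

*Then there is $n_0$ such that $\hat\pi_n^P\le_{cx}\hat\pi_n^Q$ for all $n\ge n_0$. For these $n$, the two runs can be coupled so that $\mathbb E(\hat\pi_n^Q\mid\hat\pi_n^P)=\hat\pi_n^P$, and $\hat\mu_n^P\le_{cx}\hat\mu_n^Q$ for every $f$.*

We use the notation above with $f(x)=\delta_x-\pi$, taking values in the space of vectors whose coordinates sum to zero. We identify $\theta$ with $V=\theta\cdot f\in L_0^2(\pi)$. For a probability vector $\nu$, we write $\Lambda^*(\nu)=\sup_V\{\nu(V)-\Lambda(V)\}$ in place of $\Lambda^*(\nu-\pi)$.

Let $R=(P+P^*)/2$, where $P^*$ is the time reversal of $P$. This kernel is reversible, $\lambda_{\max,R}<1$, and $P\succeq_CR$. A subscript $R$ marks quantities defined with $R$ in place of $Q$. Condition 1, applied to centered indicators, gives $Q(x,x)>0$ for all $x$. The two lemmas below are stated under the assumptions of Theorem 3.

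**Lemma 4.** *$\Lambda^*(\nu)$ is finite for every probability vector $\nu$, and $\Lambda^*(\nu)<\Lambda_R^*(\nu)$ if $\nu\ne\pi$.*

**Proof.** Testing $M_V$ on indicators gives $\Lambda(V)\ge\max V+\log\min_xQ(x,x)$, which proves finiteness. By condition 1, there is $\eta>0$ with $\langle G,(Q-R)G\rangle\ge\eta\operatorname{Var}_\pi G$ for all $G$.

Given $V$, let $g\ge0$ be a top eigenvector of $e^{V/2}Re^{V/2}$, scaled so that $G=e^{V/2}g$ has norm one. Then $e^VRG=e^{\Lambda_R(V)}G$ and $0<\langle G,RG\rangle\le1$. Testing $M_V$ on $g$ gives
$$\Lambda(V)\ge\Lambda_R(V)+\log(1+\eta\operatorname{Var}_\pi G).$$

Suppose that $\Lambda_R^*(\nu)\le\Lambda^*(\nu)$, and let $V_l$ be a maximizing sequence for $\Lambda^*(\nu)$. The last display forces $\operatorname{Var}_\pi G_l\to0$, so $G_l\to1$. Then $V_l-\Lambda_R(V_l)=\log(G_l/RG_l)\to0$. Since $\Lambda\ge\Lambda_R$, it follows that $\Lambda^*(\nu)\le0$. By Lemma 2(a), this means $\nu=\pi$. $\square$

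**Lemma 5.** *Let $N_j$ be the vector of visit counts of a path of length $n_j$ that has positive probability under $Q$. If $n_j\to\infty$ and $N_j/n_j\to\nu$, then*
$$\liminf_jn_j^{-1}\log\Pr(n_j\hat\pi_{n_j}^Q=N_j)\ge-\Lambda^*(\nu).$$

**Proof.** Write $n=n_j$, and let $q$ be the smallest positive entry of $Q$. Take $h_l$ as in (2.8), and let $\rho$ be a limit point of the measures $\pi(x)Q(x,y)h_l(x,y)$. It has both marginals equal to $\nu$, and it charges only moves of $Q$. With $\tilde Q(x,y)=\rho(x,y)/\nu(x)$, continuity gives
$$\sum_{x,y}\rho(x,y)\log\frac{\tilde Q(x,y)}{Q(x,y)}=\Lambda^*(\nu).$$
Since $\nu$ is stationary for $\tilde Q$, its support splits into closed irreducible classes $C$. Let $J_C$ be the part of the sum that comes from $C$.

In the given path, erase the loops between consecutive first visits, and delete everything after the last first visit. This leaves a skeleton of length at most $|E|^2$. It visits the same states, uses only moves of $Q$, and has counts at most $N_j$. For large $j$, it contains every state in the support of $\nu$.

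Fix $0<\eta<1$ and a state $x_C$ in each class. Consider the pieces of path in $C$ that start at $x_C$, make $\lfloor(1-\eta)n\nu(C)\rfloor$ steps, and have transition counts $(1-\eta)n\rho(x,y)+o(n)$. If the $o(n)$ tolerance is suitably chosen, the ergodic theorem shows that their $\tilde Q$-probability tends to one. Their $Q$-probability is therefore at least $\exp\{-(1-\eta)nJ_C-o(n)\}$.

Choose one piece for each class. Close it up by a shortest route in $C$ back to $x_C$, and insert the resulting loop into the skeleton at $x_C$. For large $j$, all counts are still at most $N_j$. Insert holding steps to make them equal to $N_j$.

The final path has $\eta n+O(1)$ steps outside the pieces, each of probability at least $q$. It arises from at most $n^{|E|}$ choices, because the path and the starting positions of the pieces determine the pieces. So the lower limit in the lemma is at least $-(1-\eta)\Lambda^*(\nu)+\eta\log q$. Let $\eta\downarrow0$. $\square$

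**Proof of Theorem 3.** Suppose the order fails along a sequence of $n$. We apply Lemma 1 to $S_n^P$ and $S_n^Q$, with $\Sigma_0=\Sigma_R$ and $\Sigma_1=\Sigma$. Condition 1 makes $(I-Q)^{-1}-(I-R)^{-1}$ positive definite on $L_0^2(\pi)$, so $\Sigma-\Sigma_R$ is positive definite. Lemma 2 for $Q$ and $R$, and Lemma 3 for $P\succeq_CR$, give (i) and (ii) along a subsequence.

The depth of a point is at least its probability. So the expectation in (iii) is at most
$$\sum_N\frac{\Pr(n\hat\pi_n^P=N)}{\Pr(n\hat\pi_n^Q=N)},$$
where $N$ ranges over the count vectors that are possible under $P$ and satisfy $|N/n-\pi|>\delta$. There are at most $(n+1)^{|E|}$ terms.

Consider any sequence of such vectors with $N/n\to\nu$. By Lemma 3(a) and Chernoff's bound, the numerator satisfies $\limsup n^{-1}\log\Pr(n\hat\pi_n^P=N)\le-\Lambda_R^*(\nu)$. By condition 2, Lemma 5 applies to the denominator. Since $\nu\ne\pi$, Lemma 4 shows that the ratio decays exponentially. By compactness, so does the largest term of the sum. This proves (iii), and Lemma 1 gives a contradiction.

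The remaining statements follow from Strassen's theorem and the linearity of $\hat\mu_n$ in $\hat\pi_n$. $\square$

Let $\Pi$ denote independent sampling. If $P\succeq_CQ$ and $Q$ is reversible, the pair $(1-2\eta)P+2\eta\Pi$ and $(1-2\eta)Q+\eta\Pi+\eta I$ satisfies the assumptions of Theorem 3 for $0<\eta<1/2$. Conversely, for irreducible reversible pairs, the conclusion of Theorem 3 implies $P\succeq_CQ$ by Theorem 1. Among such pairs, the covariance ordering is therefore exactly the closure of the relation "$\hat\pi_n^P\le_{cx}\hat\pi_n^Q$ for all large $n$".

**Metropolis and Barker.** Let $P$ and $Q$ use the same proposal, with acceptance probabilities $\min(1,r)$ and $r/(1+r)$, where $r$ is the Hastings ratio. Assume that they are irreducible. They have the same off-diagonal support, and $P(x,y)>Q(x,y)$ on it. Hence
$$\langle g,(Q-P)g\rangle=\tfrac12\sum_{x\ne y}\pi(x)\{P(x,y)-Q(x,y)\}\{g(x)-g(y)\}^2>0$$
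for nonconstant $g$, and both conditions hold. Peskun (1973) showed that the Metropolis rule has the smaller asymptotic variance. By Theorem 3, beyond some run length it has no larger risk for any function and any convex loss.

**The support condition.** On $\{1,2,3\}$, let $Q$ be symmetric with $Q(1,2)=0.01$, $Q(2,3)=0.3$ and $Q(1,3)=0$. Obtain $P$ by adding $0.01$ to each off-diagonal entry and adjusting the diagonal. Condition 1 holds. The convex function $(N_3-nN_2)_+$ of the visit counts has mean $n(0.7)^{n-1}/3$ under $Q$, and mean at least $0.01(0.97)^{n-2}/3$ under $P$. So condition 2 cannot be omitted.

## 3. Continuous Time Markov Chains and Their Orderings

Let $E$ be a Polish space. Now $P$ and $Q$ denote homogeneous Markov processes with càdlàg paths and stationary distribution $\pi$. Their semigroups on $L^2(\pi)$ are $P_t$ and $Q_t$, and their generators $G_P$ and $G_Q$ may be unbounded. We put $S_t^P=\int_0^tf(X_s)\,ds$ and $\hat\mu_t^P=S_t^P/t$.

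For reversible $Q$, let $\mathcal E_Q(g)=\|(-G_Q)^{1/2}g\|^2$, with value $\infty$ off the domain. The asymptotic variance is $v(g,Q)=2\int\lambda^{-1}e_g(d\lambda)$, where $e_g$ is the spectral measure of $g$ for $-G_Q$. The orderings $\succeq_E$ and $\succeq_X$ are defined as before.

**Definition 3.** For reversible $Q$, we write $P\succeq_CQ$ if $\mathcal E_Q(g)\le-\langle g,G_Pg\rangle$ for all $g$ in the domain of $G_P$.

For bounded generators this is the ordering of Mira and Leisen (2009).

**Theorem 4.** *Let $Q$ be reversible, with $\mathcal E_Q(g)\ge\gamma\|g\|^2$ on $L_0^2(\pi)$ for some $\gamma>0$.*

(a) *For every bounded $f:E\to\mathbb R^d$ and $c>1$, there is $t_0=t_0(Q,f,c)$ such that $\hat\mu_t^P-\mu\le_{cx}c(\hat\mu_t^Q-\mu)$ for all $t\ge t_0$ and every $P\succeq_CQ$, reversible or not.*

(b) *If $P$ is reversible, then $P\succeq_CQ$, $P\succeq_EQ$ and $P\succeq_XQ$ are equivalent.*

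**Proof.** (a) Again take $\pi(f)=0$ and $|f|\le B$. Let the segments be $\omega_i=(X_{i-1+s})_{0\le s\le1}$, and let $F(\omega_1)=\int_0^1f(X_s)\,ds$. By the Feynman-Kac formula, $M_\theta=\exp(G_Q+\theta\cdot f)$. This operator is self-adjoint, preserves positivity, and is analytic in $\theta$. Also $M_0=Q_1$ has a spectral gap, and $|S_t^Q-T_{\lfloor t\rfloor}|\le B$. These are the only properties used in the proof of Lemma 2, so that lemma holds with $t$ in place of $n$. Here
$$\Lambda(\theta)=\sup_{\|g\|=1}\{\pi((\theta\cdot f)g^2)-\mathcal E_Q(g)\}.$$

If $P\succeq_CQ$, then $\langle g,(G_P+\theta\cdot f)g\rangle\le\Lambda(\theta)\|g\|^2$ on the domain of $G_P$. As in Wu (2000), the semigroup generated by $G_P+\theta\cdot f$ then has norm at most $e^{t\Lambda(\theta)}$. So $\mathbb Ee^{\theta\cdot S_t^P}\le e^{t\Lambda(\theta)}$, which gives Lemma 3(a).

In the same way, $\|P_tg\|\le e^{-\gamma t}\|g\|$ on $L_0^2(\pi)$. Hence $u=\int_0^\infty P_sf\,ds$ is bounded in $L^4(\pi)$, uniformly in $P$, and the skeleton chain with kernel $P_1$ satisfies (2.9). The proof of Lemma 3(b) applies to the martingale differences
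$$\Delta_i=u(X_i)-u(X_{i-1})+\int_{i-1}^if(X_s)\,ds.$$

Finally, $v(g,Q)>0$ for nonzero $g\in L_0^2(\pi)$, so $\Sigma$ is positive definite after restriction to the span of $f$. The proof of Theorem 2(a) uses only this fact and Lemmas 1, 2 and 3, and so carries over.

(b) Let $P\succeq_CQ$. Then $P\succeq_XQ$ by (a). For $g\in L_0^2(\pi)$ and $u=(-G_P)^{-1}g$,
$$\tfrac12v(g,P)=2\langle g,u\rangle-\mathcal E_P(u)\le2\langle g,u\rangle-\mathcal E_Q(u)\le\tfrac12v(g,Q),$$
so $P\succeq_EQ$.

Conversely, each of $P\succeq_EQ$ and $P\succeq_XQ$ gives $v(g,P)\le v(g,Q)$ for bounded centered $g$. For centered $u$ in the domain of $G_P$, it follows that
$$2\langle g,u\rangle-\langle g,(-G_Q)^{-1}g\rangle\le2\langle g,u\rangle-\tfrac12v(g,P)\le\mathcal E_P(u).$$
The left side is continuous in $g$, and its supremum over $L_0^2(\pi)$ is $\mathcal E_Q(u)$. Hence $P\succeq_CQ$. $\square$

## References

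Andrieu, C. and Livingstone, S. (2021). Peskun-Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* **49**, 1958-1981.

Andrieu, C. and Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.* **26**, 2661-2696.

Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.* **45**, 611-625.

Bäuerle, N. and Rolski, T. (1998). A monotonicity result for the workload in Markov-modulated queues. *J. Appl. Probab.* **35**, 741-747.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications.* Second edition. Springer, New York.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1-47.

Fritz, T. (2020). The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655.

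Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hu, T. and Pan, X. (2000). Comparisons of dependence for stationary Markov processes. *Probab. Engrg. Inform. Sci.* **14**, 299-315.

Huang, L.-J. and Mao, Y.-H. (2020). Variational formulas of asymptotic variance for general discrete-time Markov chains. arXiv:2012.13895.

Kato, T. (1995). *Perturbation Theory for Linear Operators.* Springer, Berlin.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1-19.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14**, 958-970.

Mira, A. and Geyer, C. J. (1999). Ordering Monte Carlo Markov chains. Technical Report 632, School of Statistics, University of Minnesota.

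Mira, A. and Leisen, F. (2009). Covariance ordering for discrete and continuous time Markov chains. *Statist. Sinica* **19**, 651-666.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89**, 475-506.

Neal, R. M. and Rosenthal, J. S. (2025). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.* **62**, 188-208.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* **13**, 289-291.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607-612.

Rey-Bellet, L. and Spiliopoulos, K. (2016). Improving the convergence of reversible samplers. *J. Stat. Phys.* **164**, 472-494.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**, 13-25.

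Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press, Princeton.

Salmon, G. T. and Rosenthal, J. S. (2026). Comparing the efficiency of general state space reversible MCMC algorithms. *Adv. Appl. Probab.* **58**, 1063-1093.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423-439.

Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1-9.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)* **2**, 523-531.

Wu, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 435-445.
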